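\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\E}{\mathcal E}
\newcommand{\Dom}{\mathcal D}

\begin{document}

\title[Weak integrated $\Gamma_2$]{A short proof of the weak integrated $\Gamma_2$ criterion.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For conservative symmetric diffusions, P. Cattiaux and A. Guillin showed that a weak integrated $\Gamma_2$ inequality implies a weak Poincar\'e inequality under an integrability condition, and that every weak Poincar\'e inequality implies a weak integrated $\Gamma_2$ inequality. We prove the first implication by one change of variable, in which the energy replaces time. The second one takes one line. The resulting rates are at least as good as the original ones, and power rates are obtained without logarithmic loss and without iteration. We also give an application, based on E. Milman's theorem, to log-concave measures with a $C^2$ potential.
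\end{abstract}

\maketitle

\section{Introduction, framework and statement of the results.}

The Bakry--\'Emery criterion \cite{BE} derives a Poincar\'e inequality from a pointwise lower bound on $\Gamma_2$. M. Ledoux \cite{Led} observed that the integrated bound is both necessary and sufficient: for a diffusion with generator $A$ and reversible measure $\mu$, the Poincar\'e constant $C_P(\mu)$ is the best $C$ in
$$\mu(|\nabla g|^2)\le C\,\mu((Ag)^2).$$
When $C_P(\mu)$ is infinite, convergence to equilibrium is described by the weak Poincar\'e inequalities of M. R\"ockner and F. Y. Wang \cite{RW}. The main result of P. Cattiaux and A. Guillin in \cite{CG} extends Ledoux's equivalence to this situation.

Our proof rests on the following observation. A weak integrated $\Gamma_2$ inequality is Ledoux's inequality with $C$ replaced by a function $b$ of the energy. The upper bound $C\,\mu(|\nabla f|^2)$ for the variance then becomes the integral of $b$ from $0$ to $\mu(|\nabla f|^2)$.

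\subsection{Framework.}

Let $D\subseteq\mathbb R^n$ be open and connected, let $V\in C^2(D)$, and let $\mu(dx)=Z^{-1}e^{-V(x)}dx$ be a probability measure on $D$. We denote by $(\E,\Dom(\E))$ the closure of the form $\E(f)=\mu(|\nabla f|^2)$ defined on $C_0^\infty(D)$. Its self-adjoint generator $A$ extends $\Delta-\nabla V\cdot\nabla$, and $P_t=e^{tA}$. \emph{We always assume that $P_t1=1$.} This covers the setting of \cite{CG}.

We need three standard facts. First, $P_t$ is Markov, so that $\Osc(P_tf)\le\Osc(f)$, where $\Osc(f)=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Second, for $g\in\Dom(A)$ we have $\E(g)=-\mu((g-\mu(g))Ag)$, whence
\begin{equation}\label{eqCS}
\E(g)^2\le\Var_\mu(g)\,\mu((Ag)^2).
\end{equation}
Third, let $f\in\mathbb L^2(\mu)$ be non-constant and put $F(t)=\E(P_tf)$. For $t>0$, $P_tf\in\Dom(A)$ and
\begin{equation}\label{eqflow}
\Var_\mu(P_tf)=2\int_t^{\infty}F(u)\,du,\qquad F'(t)=-2\,\mu((AP_tf)^2)<0.
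\end{equation}
Moreover $F$ is $C^1$, positive, tends to $0$ at infinity, and is at most $\E(f)$ if $f\in\Dom(\E)$. To see this, let $\nu$ be the spectral measure of $f-\mu(f)$ for $-A$. It has no atom at $0$, since a function of zero energy on the connected set $D$ is constant. The quantities $\Var_\mu(P_tf)$, $F(t)$ and $\mu((AP_tf)^2)$ equal $\int\lambda^ke^{-2t\lambda}\nu(d\lambda)$ for $k=0,1,2$, and all the assertions follow.

\subsection{The main result.}

We compare the two families of inequalities
\begin{align}
\textbf{(WPI)}\qquad &\Var_\mu(f)\le\beta_{WP}(s)\,\E(f)+s\Osc^2(f),\label{eqWPI}\\
\textbf{(WI$\Gamma_2$Osc)}\qquad &\E(g)\le\beta(s)\,\mu((Ag)^2)+s\Osc^2(g).\label{eqWG}
\end{align}
They are required for all $s>0$, all bounded $f\in\Dom(\E)$ and all bounded $g\in\Dom(A)$, with non-increasing rates $\beta_{WP}$ and $\beta$. The rate $\beta$ is necessarily positive, because the oscillation does not control the energy on $C_0^\infty(D)$.

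\begin{remark}
It is equivalent to ask \eqref{eqWPI} for bounded Lipschitz functions, as in \cite{CG}. Such a function $f$ is the limit in $\Dom(\E)$ of $\chi_kf$, where $\chi_k\in C_0^\infty(D)$ tends to $1$ in $\Dom(\E)$. Conversely, one approximates a bounded $f\in\Dom(\E)$ by elements of $C_0^\infty(D)$ and truncates them at the essential bounds of $f$. Truncation does not increase the energy. \hfill$\diamondsuit$
\end{remark}

Given $\beta$, define for $z,y>0$
\begin{gather}
b(z)=\min\Big(\frac1{4z}\,,\ \inf_{0<s<z}\frac{z\,\beta(s)}{z-s}\Big),\label{eqb}\\
H(y)=\int_0^yb(z)\,dz,\qquad G(y)=\int_y^\infty\frac{b(z)}z\,dz.\label{eqHG}
\end{gather}
The function $b$ is non-increasing, and
\begin{equation}\label{eqsandwich}
\min\big(1/(4z),\beta(z)\big)\le b(z)\le2\beta(z/2).
\end{equation}
Thus $G$ is a decreasing bijection of $(0,\infty)$, and $H$ is finite when $\beta$ is integrable at $0$.

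\begin{theorem}\label{thmmain}
\begin{enumerate}
\item Assume \eqref{eqWG} with $\int_0^1\beta(s)\,ds<\infty$. If $\Osc(f)\le1$, then
\begin{align}
\Var_\mu(f)&\le H(\E(f))&&\text{when }f\in\Dom(\E),\label{eqNash}\\
\Var_\mu(P_tf)&\le H(G^{-1}(2t))&&\text{for all }t>0.\label{eqdecay}
\end{align}
In particular (WPI) holds: for all bounded $f\in\Dom(\E)$ and all $s>0$,
\begin{equation}\label{eqexplicit}
\Var_\mu(f)\le2\beta(s)\,\E(f)+4\Big(\int_0^s\beta(u)\,du\Big)\Osc^2(f).
\end{equation}
\item Conversely, let $c,s\ge0$ be such that $\Var_\mu(f)\le c\,\E(f)+s\Osc^2(f)$ for all bounded $f\in\Dom(\E)$. Then for all $r>0$ and all bounded $g\in\Dom(A)$,
\begin{equation}\label{eqconverse}
\E(g)\le\frac{(c+r)^2}{4r}\,\mu((Ag)^2)+\frac sr\,\Osc^2(g).
\end{equation}
\end{enumerate}
\end{theorem}

Theorem \ref{thmmain} contains the two halves of the equivalence in \cite{CG}, namely Propositions 2.2 and 2.5 there, including their constants. This is checked in subsection \ref{subseccomp}. As in \cite{CG}, the first half needs an integrability condition, since the rate $\beta(s)=1/(16s)$ is valid for every $\mu$.

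The proof of the first half in \cite{CG} applies Gronwall's lemma for each fixed $s$, restarts the semi-group at an auxiliary time, optimizes in $s$ and integrates in time. It then obtains (WPI) from the decay of the variance through a converse theorem of \cite{RW}. For power rates a logarithm is lost, and it is removed by a further iteration over infinitely many time intervals. Here Lemma \ref{lemkey} replaces all these steps, and gives (WPI) and the decay together.

The tools are classical. The use of \eqref{eqflow} comes from \cite{BE,Led}; see also \cite{BGL}. The change of variable is the one of Nash's method in the form given by T. Coulhon \cite{Cou}, applied here to the energy instead of the $\mathbb L^2$ norm. Turning a family of linear inequalities into one nonlinear inequality is standard for super and weak Poincar\'e inequalities \cite{GM,ALPW}, and appears for power rates in \cite[Example 2.6]{CG}. Part (2) starts from \eqref{eqCS}, as in \cite{CG}, and only shortens the computation.

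Section \ref{seclog} is an application of the same lemma to $D=\mathbb R^n$ and convex $V$. It uses E. Milman's theorem \cite{Mil}, and is not needed for Theorem \ref{thmmain}.

\section{Weak integrated $\Gamma_2$ and weak Poincar\'e inequalities.}

\subsection{The energy as a time variable.}

\begin{lemma}\label{lemkey}
Let $b:(0,\infty)\to[0,\infty)$ be any Borel function, and define $H,G$ by \eqref{eqHG}. Let $f\in\mathbb L^2(\mu)$ be non-constant, and suppose that
\begin{equation}\label{eqnonlin}
\E(g)\le b(\E(g))\,\mu((Ag)^2)
\end{equation}
for every $g=P_tf$, $t>0$. Then, with $F(t)=\E(P_tf)$,
$$\Var_\mu(P_tf)\le H(F(t))\qquad\text{and}\qquad 2t\le G(F(t)).$$
If $f\in\Dom(\E)$, then also $\Var_\mu(f)\le H(\E(f))$.
\end{lemma}

\begin{proof}
By \eqref{eqflow}, the assumption says that $2F\le-b(F)F'$. The substitution $z=F(u)$ gives
\begin{align*}
\Var_\mu(P_tf)=\int_t^\infty2F\,du&\le-\int_t^\infty b(F)F'\,du=H(F(t)),\\
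2t&\le-\int_0^t\frac{b(F)}{F}F'\,du\le G(F(t)).
\end{align*}
For the last assertion use $F(t)\le\E(f)$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
(1) Let $g\in\Dom(A)$ satisfy $\Osc(g)\le1$ and $z=\E(g)>0$. Then \eqref{eqWG} gives $z-s\le\beta(s)\mu((Ag)^2)$, and \eqref{eqCS} gives $z^2\le\frac14\mu((Ag)^2)$. Together these are \eqref{eqnonlin} for the function $b$ in \eqref{eqb}. Since $P_t$ does not increase the oscillation, the lemma applies to every non-constant $f$ with $\Osc(f)\le1$. It yields \eqref{eqNash} and \eqref{eqdecay}. As $b$ is non-increasing, \eqref{eqsandwich} gives
$$H(y)\le b(2s)\,y+H(2s)\le2\beta(s)\,y+4\int_0^s\beta(u)\,du,$$
and \eqref{eqexplicit} follows by homogeneity.

(2) By \eqref{eqCS}, $(c+r)\,\E(g)\le\Var_\mu(g)+\frac14(c+r)^2\mu((Ag)^2)$. Insert the assumed bound on $\Var_\mu(g)$, subtract $c\,\E(g)$ and divide by $r$.
\end{proof}

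\begin{example}
If $\beta\equiv C$, then $b\le C$, and \eqref{eqNash} gives $C_P(\mu)\le C$. The converse is \eqref{eqconverse} with $s=0$ and $r=c=C_P(\mu)$. Ledoux's theorem is thus recovered with its sharp constant.

Now let $p>0$, and let $C$ denote constants which may change. If $\beta_{WP}(s)=Cs^{-1/p}$, the choice $r=c$ in \eqref{eqconverse} gives $\beta(s)=Cs^{-1/(p+1)}$. Starting from this $\beta$, \eqref{eqexplicit} gives back $\beta_{WP}(s)=Cs^{-1/p}$. In addition $H(y)\le Cy^{p/(p+1)}$ and $G(y)\le Cy^{-1/(p+1)}$, so that
$$\Var_\mu(P_tf)\le C\,t^{-p}\Osc^2(f).$$
No logarithm appears. \hfill$\diamondsuit$
\end{example}

\subsection{Comparison with the original rates.}\label{subseccomp}

The proof is complete. We now verify, by calculus alone, that the formulas of \cite{CG} are consequences of ours.

Proposition 2.5 of \cite{CG} derives \eqref{eqWG} from (WPI) with
$$\beta(s)=\min\Big(\frac12+\beta_{WP}(2s)\,,\ \frac1{16s}\Big).$$
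(Some rate $\beta_{WP}$ always exists, see \cite[Theorem 3.1]{RW}.) For the first term, use \eqref{eqconverse} with $2s$ in place of $s$, $c=\beta_{WP}(2s)$ and $r=c+2$. The two coefficients are $c+\frac1{c+2}\le c+\frac12$ and $\frac{2s}{c+2}\le s$. For the second term, start from $\Var_\mu(f)\le\frac14\Osc^2(f)$ and take $r=1/(4s)$.

Proposition 2.2 of \cite{CG} fixes $a>0$ and sets, for $t>a$,
$$\eta(t)=\inf_{s>0}\Big(s+\frac1{2a}\,e^{-2(t-a)/\beta(s)}\Big),\qquad\xi(t)=2\int_t^\infty\eta(u)\,du.$$
(The other expression for $\eta$ given there is no smaller than this one.) If $\eta$ is integrable at infinity, it asserts that $\Var_\mu(P_tf)\le\xi(t)\Osc^2(f)$, and that (WPI) holds with
\begin{equation}\label{eqRW}
\beta_{WP}(s)=2s\inf_{r>0}\frac{\xi^{-1}(re^{1-r/s})}r,\qquad\xi^{-1}(v)=\inf\{t>a:\xi(t)\le v\}.
\end{equation}
Both assertions follow from \eqref{eqNash}, \eqref{eqdecay} and the next statement.

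\begin{proposition}
If $\eta$ is integrable at infinity, then $\beta$ is integrable at $0$. Moreover, for $t>a$ and $y,s>0$, with $\beta_{WP}$ as in \eqref{eqRW},
$$H(G^{-1}(2t))\le\xi(t)\qquad\text{and}\qquad H(y)\le\beta_{WP}(s)\,y+s.$$
\end{proposition}

\begin{proof}
Fix $u>a$ and $s>0$. Put $z_0=s+\frac1{2a}e^{-2(u-a)/\beta(s)}$ and $z_1=s+\frac1{2a}$. By \eqref{eqb},
$$G(z_0)\le\int_{z_0}^{z_1}\frac{\beta(s)}{z-s}\,dz+\int_{z_1}^\infty\frac{dz}{4z^2}\le2(u-a)+\frac a2\le2u.$$
Hence $G^{-1}(2u)\le\eta(u)$, and the substitution $2u=G(z)$ gives
$$H(G^{-1}(2t))=2\int_t^\infty G^{-1}(2u)\,du\le\xi(t).$$
In particular $H$ is finite, so $zb(z)\le H(z)\to0$ as $z\to0$. By \eqref{eqsandwich}, $\beta\le b$ near $0$, and $\beta$ is integrable there.

Next put $y_t=G^{-1}(2t)$ and $\ell=\ln(H(y)/H(y_t))$. Since $H(z)/z$ is non-increasing, for $y>y_t$ we have
$$\ell=\int_{y_t}^y\frac{b(z)}{H(z)}\,dz\le\frac y{H(y)}\,G(y_t)=\frac{2ty}{H(y)}.$$
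The resulting bound on $\ell$ is trivial for $y\le y_t$. For $k>0$, the inequality $k-\ell\le e^{k-\ell-1}$ then gives
$$k\,H(y)\le2ty+e^{k-1}H(y_t)\le2ty+e^{k-1}\xi(t).$$
Take $k=r/s$ and any $t>a$ with $\xi(t)\le re^{1-k}$. We get $H(y)\le(2ts/r)\,y+s$, and we take the infimum over $t$ and $r$.
\end{proof}

\section{An application to log-concave measures.}\label{seclog}

In this section $D=\mathbb R^n$ and $V\in C^2(\mathbb R^n)$ is convex. We use the following known results.
\begin{itemize}
\item The semi-group is conservative and $\|\nabla P_tf\|_\infty\le\|\nabla f\|_\infty$ \cite{CGsemin}.
\item The space $C_0^\infty(\mathbb R^n)$ is a core for $A$ \cite{Wie}.
\item The constant $C_P(\mu)$ is finite \cite{Bob}.
\item There is a universal $K\ge1$ such that
\begin{equation}\label{eqMil}
C_P(\mu)\le K\sup\{\Var_\mu(f):f\text{ bounded and $1$-Lipschitz}\}.
\end{equation}
This is E. Milman's theorem \cite{Mil}. One may take $K=1024/\pi^2$ \cite{CGlog}.
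\end{itemize}
The second weak criterion of \cite{CG} asks that, for $s>0$ and bounded Lipschitz $g\in\Dom(A)$,
\begin{equation}\label{eqgrad}
\textbf{(WI$\Gamma_2$grad)}\qquad\E(g)\le\beta(s)\,\mu((Ag)^2)+s\,\|\nabla g\|_\infty^2,
\end{equation}
where $\beta\ge0$ is non-increasing.

\begin{proposition}\label{proplog}
Under \eqref{eqgrad}, $C_P(\mu)\le4K\int_0^{1/2}\beta(s)\,ds$. If \eqref{eqgrad} is only known for $s=1/(4K)$, with coefficient $B$ in place of $\beta(s)$, then $C_P(\mu)\le4KB$.
\end{proposition}

\begin{proof}
Let $f$ be bounded, non-constant and $1$-Lipschitz. The same holds for every $g=P_tf$, and $\E(f)\le1$.

In the first case, \eqref{eqgrad} with $s=\E(g)/2$ gives \eqref{eqnonlin} with $b(z)=2\beta(z/2)$. By Lemma \ref{lemkey}, $\Var_\mu(f)\le4\int_0^{1/2}\beta$, and we apply \eqref{eqMil}.

In the second case, \eqref{eqnonlin} holds with $b(z)=2B$ for $z\ge1/(2K)$. By \eqref{eqCS} and the Poincar\'e inequality, we may take $b(z)=C_P(\mu)$ for smaller $z$. The lemma gives $\Var_\mu(f)\le C_P(\mu)/(2K)+2B$. Hence $C_P(\mu)\le\frac12C_P(\mu)+2KB$ by \eqref{eqMil}, and $C_P(\mu)$ is finite.
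\end{proof}

Since $\int_0^\infty\beta=\int_0^\infty\beta^{-1}$, the first bound implies \cite[Proposition 3.1]{CG}, with $4$ in place of the constant $\kappa\approx59$ produced there by iteration.

\begin{corollary}\label{corquant}
Let $\rho(x)$ be the smallest eigenvalue of $\Hess V(x)$. If $r>0$ and $\mu(\rho<r)\le1/(4K)$, then $C_P(\mu)\le4K/r$.
\end{corollary}

\begin{proof}
For $g\in C_0^\infty(\mathbb R^n)$, integration by parts gives
$$\mu((Ag)^2)=\mu\big(\|\Hess g\|_{HS}^2+\langle\nabla g,\Hess V\,\nabla g\rangle\big)\ge r\,\mu\big(|\nabla g|^2\mathbf 1_{\rho\ge r}\big).$$
The inequality between the extreme terms extends to $\Dom(A)$ by density. Thus \eqref{eqgrad} holds at $s=1/(4K)$ with $B=1/r$.
\end{proof}

\begin{remark}
By Markov's inequality, the corollary gives for every $\varepsilon>0$
$$C_P(\mu)\le(4K)^{1+1/\varepsilon}\mu(\rho^{-\varepsilon})^{1/\varepsilon},\qquad C_P(\mu)\le4K\,e^{4K\mu(\ln(1+1/\rho))}.$$
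These may be compared with Corollaries 3.2 and 3.5 and Remark 3.6 of \cite{CG}. Other bounds in terms of $\rho$ are given in \cite{CFG}. For linear test functions, a quantile Brascamp--Lieb inequality is due to A. Magazinov and R. Peled \cite{MP}. Combined with the much deeper Kannan--Lov\'asz--Simonovits bound, a proof of which is presented in \cite{BKL}, their result gives a version of Corollary \ref{corquant} for any quantile. \hfill$\diamondsuit$
\end{remark}

\begin{example}
Let $V(x)=W(x)+h(|x|^2)$, where $W$ and $h$ are non-negative, convex and $C^2$, and $h$ is non-decreasing. Then $\rho(x)\ge2h'(|x|^2)$. Let $\omega_n$ be the volume of the unit ball, and define $R$ by $\omega_nR^n=Z/(4K)$. Since $V\ge0$, we have $\mu(|x|<R)\le1/(4K)$, so
$$C_P(\mu)\le\frac{2K}{h'(R^2)}.$$
For such $W$ and $h$ this implies the radial bound of \cite[Section 4]{CG}, which is $C_P(\mu)\le c\,(1+I)$ with $c$ universal and
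$$I=\int_2^\infty\exp\Big(-4t\,h'\big((c_n\ln^2t)^{-2/n}\big)\Big)\,dt,\qquad c_n=\frac{\omega_n}{2Z}.$$
Indeed, the argument of $h'$ is at most $R^2$ for $t\ge t_0=e^{\sqrt{8K}}$. Hence $I\ge1/(4h'(R^2))-t_0$, and $c=8Kt_0$ is admissible. \hfill$\diamondsuit$
\end{example}

\end{document}
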